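\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hn}{H^{(n)}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Wn}[1]{\|#1\|_{W_1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Entropy per site under energy constraints]{Continuity bounds for the
von Neumann entropy per site under energy constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Becker, Datta, Jabbour and Shirokov [arXiv:2410.02686] found the optimal upper
bound on $S(\rho)-S(\sigma)$ in terms of the trace distance and the energy of
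$\rho$. We ask whether their bound tensorizes: does it hold for $n$ systems when
entropy, energy and the quantum Wasserstein distance of order $1$ are all
measured per site? The energy is a sum of copies of one Hamiltonian $H$ that
satisfies the Gibbs hypothesis. If $\sigma$ obeys the reduction criterion between
each site and the rest, as separable states do, then the bound holds unchanged and
is optimal for every $n$. For general entangled states it fails wherever it is
nontrivial, and there is no nontrivial bound uniform in $n$ if only $\rho$ is
constrained. When both energies are constrained we prove such a bound, in which
a term built from the Bose--Einstein occupation numbers of $H$ replaces the
binary entropy. For every $H$ and all fixed energies, the ratio of this bound to
the best bound uniform in $n$ tends to one as the distance tends to zero.
Consequently, the single-system bound stays correct to leading order if and only
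if $\Tr(I+H)^{-s}<\infty$ for all $s>1$. This holds for one oscillator mode per
site and fails for two or more.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In finite dimensions, the modulus of continuity of the von Neumann entropy $S$
is given by the inequality of Fannes and Audenaert \cite{Fannes,Aud}. In infinite
dimensions the role of the dimension is taken over by a bound on the mean value
of a Hamiltonian $H$ with finite partition function. Winter \cite{Win} obtained
the first estimates of this kind. After a partial solution in \cite{BDJ}, Becker,
Datta, Jabbour and Shirokov \cite{BDJS} determined the smallest function $\kappa$
for which
\begin{equation}\label{eq:BDJS}
S(\rho)-S(\sigma)\le\kappa(E,\eps)\qquad\text{whenever}\qquad
\Tr H\rho\le E,\quad \tfrac12\|\rho-\sigma\|_1\le\eps .
\end{equation}
They call \eqref{eq:BDJS} a semicontinuity bound, since nothing is assumed about
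the energy of $\sigma$.

For a system of many sites, closeness in trace distance is rare. Changing a single
site may produce an orthogonal state, and so may weak noise acting on all sites.
The Wasserstein distance $W_1$ of De Palma, Marvian, Trevisan and Lloyd
\cite{DMTL} measures instead how many sites have to be changed. For one site it
is the trace distance. We therefore ask:
\begin{quote}
\emph{Does \eqref{eq:BDJS} hold for $n$ sites, with the same function $\kappa$,
if entropy, energy and $W_1$ distance are divided by $n$? If not, what replaces
$\kappa$?}
\end{quote}

The question is suggested by the two steps of the proof in \cite{BDJS}. The first
step treats classical distributions, by combining Sason's coupling method
\cite{Sason} with a constrained Fano inequality. It extends to $n$ sites, because
Fano's inequality can be applied to each coordinate of a coupling. The second step
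makes the two states diagonal by rearranging their eigenvalues. It does not
extend, because it uses global unitaries, under which $W_1$ is not invariant.

For sites of finite dimension $d$ the corresponding bounds are known. Polyanskiy
and Wu \cite{PW} proved the classical bound $h(\eps)+\eps\log(d-1)$, where $h$ is
the binary entropy. It was noticed in \cite{DMTL} that quantum states can violate
it, and De Palma and Trevisan \cite[Theorem~9.1]{DT} proved the quantum bound
$h(\eps)+\eps\log(d^2-1)$. Their theorem is used in the recent theory of almost
i.i.d.\ sources \cite{GDL,MSR}, but it gives no information about lattices of
bosons, oscillators or rotors. For such systems, bounds proportional to $n$ are
known for the outputs of two tensor power channels \cite{Win2}. They rest on the
telescoping argument of \cite{LS}, which needs a chain of states that visits each
site once, and a small $W_1$ distance does not provide such a chain. We know of no
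earlier $W_1$ continuity bound under energy constraints.

We show that the answer depends on entanglement. If $\sigma$ has no distillable
entanglement between any site and the rest, then \eqref{eq:BDJS} tensorizes
exactly. Without such an assumption, the energy of $\sigma$ must be constrained
too, and $\kappa$ must be increased. We find an explicit replacement for $\kappa$
and prove, for every Hamiltonian satisfying the Gibbs hypothesis, that it is
asymptotically optimal as $\eps\to0$ at fixed energies. We do not determine the
best bound for general entangled states at a fixed $\eps$.

Our upper bounds use two known ideas. The first is that the logarithm of a state
exposed to independent noise on all sites is a Lipschitz observable; see \cite{PW}
for the classical case and Mazzola, Sutter and Renner \cite{MSR} for the quantum
case. The second is the comparison operator of Berta, Costa Rico, Kossmann, Lami
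and Zeiss \cite{BCKLZ}, a combination of $\sigma_{AB}$ and $I_A\otimes\sigma_B$.
With it they proved the sharp continuity bound for the conditional entropy in
finite dimensions, and its refinement by Schmidt number. Here the dimension is
removed by weighting the partial trace with a function of the energy. Balancing
this weight against the energy constraint produces a Bose--Einstein sum. The
matching lower bound comes from pure states built by random binning \cite{SW}.

\medskip
\noindent\textbf{Plan of the paper and summary of the results.}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and recalls $\kappa$ and $W_1$.
\item Section~\ref{sec:main} states (i) the tensorization of \eqref{eq:BDJS} under
the reduction criterion, and its failure in general (Theorem~\ref{th:1});
(ii) the asymptotically optimal bound for two energy-constrained states
(Theorem~\ref{th:2}); (iii) consequences for the mean entropy, for the validity of
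$\kappa$ to leading order, and for spectra of polynomial growth
(Corollaries~\ref{cor:mean}--\ref{cor:power}).
\item Section~\ref{sec:proofs} contains the proofs. Both upper bounds follow from
one inequality, Lemma~\ref{lem:key}. The states that show the asymptotic
optimality of Theorem~\ref{th:2} are constructed in Lemma~\ref{lem:code}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $S$ denotes both the von Neumann and the Shannon
entropy. Each site is described by a Hilbert space $\cH$ with orthonormal basis
$\{\ket k\}_{k=0}^\infty$ and by a Hamiltonian
\[
H=\sum_{k=0}^\infty h_k\proj k,\qquad 0=h_0\le h_1\le h_2\le\dots
\]
Throughout the paper we assume the \emph{Gibbs hypothesis}
\begin{equation}\label{eq:Gibbs}
z(\beta):=\Tr e^{-\beta H}<\infty\qquad\text{for all }\beta>0 .
\end{equation}
We use the following standard consequences \cite{Wehrl,Sh}. For $E>0$ the entropy
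is continuous on the set of states with $\Tr H\rho\le E$. Its unique maximizer on
this set is the Gibbs state $\gamma(E)=e^{-\beta(E)H}/z(\beta(E))$ of mean energy
$E$, and
\begin{equation}\label{eq:F}
F(E):=S(\gamma(E))=\min_{\beta>0}\{\beta E+\log z(\beta)\}.
\end{equation}
The function $F$ is nonnegative, increasing and concave, and $F(E)=o(E)$ as
$E\to\infty$.

Let $H_+$ be the restriction of $H$ to the orthogonal complement of $\ket0$, and
let $\gamma^+$ and $F^+$ be the corresponding Gibbs state and maximal entropy.
With $a(E)=1-1/z(\beta(E))$, the function in \eqref{eq:BDJS} is
\cite[Theorem~1]{BDJS}
\begin{equation}\label{eq:kappa}
\kappa(E,\eps)=\begin{cases}
\eps F^+(E/\eps)+h(\eps)&\text{if }0<\eps<a(E),\\
F(E)&\text{if }a(E)\le\eps\le1.
\end{cases}
\end{equation}
Put $\rho_\eps=(1-\eps)\proj0+\eps\gamma^+(E/\eps)$ in the first case and
$\rho_\eps=\gamma(E)$ in the second. Then
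\begin{equation}\label{eq:ext}
\Tr H\rho_\eps=E,\qquad S(\rho_\eps)=\kappa(E,\eps),\qquad
\tfrac12\big\|\rho_\eps-\proj0\big\|_1=1-\langle0|\rho_\eps|0\rangle\le\eps .
\end{equation}
If $\eps<a(E)$, then $\rho_\eps\ne\gamma(E)$, and so $\kappa(E,\eps)<F(E)$.

On $\cH^{\otimes n}$ we write $\Hn$ for the sum of the $n$ copies of $H$, and
$\Tr_T$ for the partial trace over a set $T$ of sites. The operator $\Hn$ again
satisfies the Gibbs hypothesis, and $\Tr\Hn\rho\le nE$ implies $S(\rho)\le nF(E)$.
Following \cite{DMTL}, for a traceless self-adjoint trace-class operator $X$ we set
\[
\Wn X=\frac12\inf\Big\{\sum_{i=1}^n\|X_i\|_1\ :\
X=\sum_{i=1}^nX_i,\ \ X_i=X_i^*,\ \ \Tr_iX_i=0\Big\}.
\]
We need four properties of this norm, whose proofs do not depend on the dimension.
\begin{itemize}
\item[(W1)] If $\Tr_iX=0$ for some $i$, then $\Wn X\le\frac12\|X\|_1$.
\item[(W2)] Channels that act on a single site do not increase $\Wn{\cdot}$.
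\item[(W3)] $\Wn{\rho\otimes\rho'-\sigma\otimes\sigma'}
\le\Wn{\rho-\sigma}+\Wn{\rho'-\sigma'}$ for all states.
\item[(W4)] Let $A$ be bounded and self-adjoint. Suppose that for each $i$ there is
a bounded operator $A_i$, acting as the identity on site $i$, with
$0\le A-A_i\le\lambda I$. Then $|\Tr XA|\le\lambda\Wn X$.
\end{itemize}
The first three are immediate from the definition. The last follows from
$\Tr X_iA=\Tr X_i(A-A_i-\frac\lambda2I)$.

The best bound that holds for all numbers of sites is
\begin{equation}\label{eq:Omega}
\Omega(E,E',\eps):=\sup\frac{S(\rho)-S(\sigma)}n ,
\end{equation}
where the supremum runs over all $n\ge1$ and all states $\rho,\sigma$ on
$\cH^{\otimes n}$ such that
\begin{equation}\label{eq:constr}
\Tr\Hn\rho\le nE,\qquad\Tr\Hn\sigma\le nE',\qquad\Wn{\rho-\sigma}\le n\eps .
\end{equation}
We write $E'=\infty$ if $\sigma$ is unconstrained. Trivially,
$\Omega(E,E',\eps)\le F(E)$.

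\section{Main results}\label{sec:main}

A state $\sigma$ on $\cH^{\otimes n}$ satisfies the \emph{reduction criterion at
every site} if
\begin{equation}\label{eq:red}
\sigma\le I_i\otimes\Tr_i\sigma,\qquad i=1,\dots,n .
\end{equation}
A violation of \eqref{eq:red} survives a suitable local projection onto finite
dimensions, and it then implies that entanglement can be distilled between site
$i$ and the rest \cite{HH}. Hence \eqref{eq:red} holds if $\sigma$ is separable,
has positive partial transpose, or is merely undistillable across each of these
$n$ cuts. For $n=1$ it always holds.

\begin{theo}[Tensorization of the semicontinuity bound]\label{th:1}
Let $H$ satisfy \eqref{eq:Gibbs}, and let $E>0$ and $\eps\in(0,1]$.

\smallskip
\textup{(A)} Let $\rho,\sigma$ be states on $\cH^{\otimes n}$ with
$\Tr\Hn\rho\le nE$ and $\Wn{\rho-\sigma}\le n\eps$. If $\sigma$ satisfies
\eqref{eq:red}, then
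\begin{equation}\label{eq:th1}
S(\rho)-S(\sigma)\le n\,\kappa(E,\eps).
\end{equation}
The energy and the entropy of $\sigma$ are allowed to be infinite.

\smallskip
\textup{(B)} For every $n$, equality in \eqref{eq:th1} is attained by a pair of
product states with $\Tr\Hn\sigma=0$.

\smallskip
\textup{(C)} Assumption \eqref{eq:red} cannot be dropped. We have
\[
\Omega(E,\infty,\eps)=F(E).
\]
If $\eps<a(E)$, then also $\Omega(E,E',\eps)>\kappa(E,\eps)$ for every $E'>0$.
\end{theo}

\begin{rem}\label{rem:schmidt}
In part (A) the state $\rho$ may be arbitrarily entangled. If $\sigma$ has Schmidt
number at most $r$ between each site and the rest, then
$\sigma\le rI_i\otimes\Tr_i\sigma$ \cite{TH}, and our proof gives \eqref{eq:th1}
with $\kappa$ computed for the Hamiltonian $H\otimes I_r$. On $\mathbb C^d$, with
$H=0$ and $r=d$, the same proof gives the bound of \cite{DT} for
$\eps\le1-d^{-2}$.
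\end{rem}

In view of part (C), we now constrain both states. For $\beta,\mu>0$ let
\[
N(\beta,\mu):=\sum_{k=0}^\infty\frac1{e^{\mu+\beta h_k}-1}.
\]
This is the mean particle number of an ideal Bose gas with one-particle
Hamiltonian $H$, inverse temperature $\beta$ and fugacity $e^{-\mu}$. Define
\begin{equation}\label{eq:B}
\begin{split}
B(E',\eps)&:=\inf_{\beta,\mu>0}\big\{\mu+\beta E'+\eps\log N(\beta,\mu)\big\},\\
U(E,E',\eps)&:=\eps F(E/\eps)+B(E',\eps).
\end{split}
\end{equation}

\begin{theo}[Asymptotically optimal bound for two energy-constrained
states]\label{th:2}
Let $H$ satisfy \eqref{eq:Gibbs}, and let $E,E'\in(0,\infty)$ and $\eps\in(0,1]$.

\smallskip
\textup{(A)} For every $n$ and all states $\rho,\sigma$ on $\cH^{\otimes n}$ that
satisfy \eqref{eq:constr},
\begin{equation}\label{eq:th2}
S(\rho)-S(\sigma)\le n\,U(E,E',\eps).
\end{equation}

\textup{(B)} This bound is asymptotically optimal:
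\[
\lim_{\eps\to0}\frac{\Omega(E,E',\eps)}{U(E,E',\eps)}=1 .
\]
More precisely, let $U=U(E,E',\eps)$ and $C=2+3h_1/\min\{E,E'\}$. If $\eps\le1/e$,
then
\begin{equation}\label{eq:lower}
\Omega(E,E',\eps)\ge U-CU^2-\eps\Big(2\log\frac U\eps+6+\frac{E'}E\Big).
\end{equation}

\textup{(C)} The function $B$ satisfies
\begin{equation}\label{eq:Bbounds}
\max\{h(\eps),\,\eps F(E'/\eps)\}\le B(E',\eps)\le h(\eps)+\eps F(E'/\eps).
\end{equation}
\end{theo}

No regularity of the spectrum is assumed in part (B). By \eqref{eq:Bbounds} and
$F(x)=o(x)$, the bound $U$ tends to zero with $\eps$.

Since \eqref{eq:th2} is uniform in $n$, it passes to infinite lattices. By a
translation-invariant state on $\mathbb Z^D$ we mean a consistent,
translation-invariant family of density operators $\rho_\Lambda$ on the finite
subsets $\Lambda$. If its energy per site is finite, then by subadditivity the mean
entropy $\bar S(\rho)=\lim S(\rho_\Lambda)/|\Lambda|$ exists along cubes. As in
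\cite{DT}, let $w_1(\rho,\sigma)$ be the supremum of
$\Wn{\rho_\Lambda-\sigma_\Lambda}/|\Lambda|$ over cubes. Applying
Theorem~\ref{th:2} to each cube, in both directions, gives the following.

\begin{corr}[Continuity bound for the mean entropy]\label{cor:mean}
Let $H$ satisfy \eqref{eq:Gibbs}, and let $E>0$ and $\eps\in(0,1]$. If $\rho,\sigma$
are translation-invariant states with energy per site at most $E$ and
$w_1(\rho,\sigma)\le\eps$, then
\[
|\bar S(\rho)-\bar S(\sigma)|\le U(E,E,\eps)\le2\eps F(E/\eps)+h(\eps).
\]
\end{corr}

The upper bounds also apply to interacting Hamiltonians that are bounded below by
$c\Hn-c'n$ with $c>0$, since a bound on their energy density gives a bound on
$\Tr\Hn\rho/n$.

Theorem~\ref{th:1}(C) says that entanglement always increases the modulus of
continuity for small $\eps$. We can now decide when it does so at leading order.

\begin{corr}[Tensorization to leading order]\label{cor:crit}
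Let $H$ satisfy \eqref{eq:Gibbs}, and let $E,E'\in(0,\infty)$. Then
\[
\lim_{\eps\to0}\frac{\Omega(E,E',\eps)}{\kappa(E,\eps)}=1
\quad\Longleftrightarrow\quad
\Tr(I+H)^{-s}<\infty\ \text{ for all }s>1 .
\]
\end{corr}

\begin{example}
Suppose that for some $\ell,c_1,c_2>0$,
\begin{equation}\label{eq:power}
c_1(1+k)^{1/\ell}\le1+h_k\le c_2(1+k)^{1/\ell}\qquad\text{for all }k .
\end{equation}
The harmonic oscillator with $\ell$ modes has this property. The planar rotor and
the on-site Bose--Hubbard energy $h_k=k(k-1)$ have it with $\ell=\frac12$. Under
\eqref{eq:power}, the single-system bound is
$\kappa(E,\eps)=(\ell+1)\,\eps\log\frac1\eps+O(\eps)$ as $\eps\to0$.

\begin{corr}\label{cor:power}
Assume \eqref{eq:power} and fix $E,E'\in(0,\infty)$. As $\eps\to0$,
\[
\Omega(E,E',\eps)=\begin{cases}
(\ell+1)\,\eps\log\frac1\eps+O(\eps)&\text{if }\ell<1,\\[2pt]
2\,\eps\log\frac1\eps+O\big(\eps\log\log\frac1\eps\big)&\text{if }\ell=1,\\[2pt]
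2\ell\,\eps\log\frac1\eps+O(\eps)&\text{if }\ell>1.
\end{cases}
\]
If instead $\eps\in(0,1]$ is fixed and $E\to\infty$, then
\[
\frac{\Omega(E,E,\eps)}{F(E)}\to\min\{2\eps,1\},\qquad\text{whereas}\qquad
\frac{\kappa(E,\eps)}{F(E)}\to\eps .
\]
\end{corr}

The change at $\ell=1$ occurs because the sum $N(\eps,\eps)$ is dominated by its
first terms for $\ell<1$ and by the levels with energy of order $1/\eps$ for
$\ell>1$. For $\ell=1$ all intermediate scales contribute. In that case we do not
know whether the error term can be reduced to $O(\eps)$.
\end{example}

\section{Auxiliary results and proofs of the main results}\label{sec:proofs}

\subsection{Preliminary results: a dual formula and a comparison operator}

We first write $\kappa$ as a minimum of affine functions.

\begin{lemma}\label{lem:dual}
For $E>0$ and $\eps\in(0,1]$,
\[
\kappa(E,\eps)=\min_{\alpha>0,\ \lambda\ge0}
\big\{\alpha E+\lambda\eps+\log\big(1+e^{-\lambda}(z(\alpha)-1)\big)\big\}.
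\]
\end{lemma}

\begin{proof}
Put $M=\alpha H+\lambda(I-\proj0)$. The Gibbs variational principle gives
$S(\rho_\eps)\le\Tr M\rho_\eps+\log\Tr e^{-M}$. By \eqref{eq:ext}, the expression in
braces is therefore at least $\kappa(E,\eps)$.

If $\eps\ge a:=a(E)$, equality holds for $\alpha=\beta(E)$ and $\lambda=0$. Let
$\eps<a$. At inverse temperature $\beta(E)$ the Gibbs state of $H_+$ has mean energy
$E/a<E/\eps$. Hence the inverse temperature $\alpha$ of $\gamma^+(E/\eps)$ is smaller
than $\beta(E)$, and $z(\alpha)-1>a/(1-a)>\eps/(1-\eps)$. It follows that
$\lambda=\log[(1-\eps)(z(\alpha)-1)/\eps]$ is positive. For this pair the expression
in braces equals
\[
\alpha E+\eps\log(z(\alpha)-1)+h(\eps)=\eps F^+(E/\eps)+h(\eps).\qedhere
\]
\end{proof}

Let $\cK$ be either $\cH$ or the subspace
$\cH_d=\operatorname{span}\{\ket0,\dots,\ket{d-1}\}$. Fix a bounded operator $G\ge I$
on $\cK$. For a set $T$ of sites let $G_T$ be the product of the copies of $G$ on
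the sites in $T$. For a trace-class operator $Y$ on $\cK^{\otimes n}$ put
\[
Y_T:=I_T\otimes\Tr_T\big(G_T^{1/2}\,Y\,G_T^{1/2}\big).
\]
If $Y\ge0$ and $\sigma$ is a state, then $\Tr\sigma\log Y\in[-\infty,\infty)$ denotes
the limit of $\Tr\sigma\log(Y+\delta I)$ as $\delta\downarrow0$. This quantity is
monotone in $Y$, because the logarithm is operator monotone.

\begin{lemma}\label{lem:key}
Let $Y\ne0$ be a positive trace-class operator on $\cK^{\otimes n}$ such that
\begin{equation}\label{eq:dom}
Y\le Y_{\{i\}},\qquad i=1,\dots,n .
\end{equation}
Let $\alpha>0$, $\lambda\ge0$ and $\theta=e^{-\lambda}$. Then, for all states
$\rho,\sigma$ on $\cK^{\otimes n}$ with $\Tr\Hn\rho<\infty$,
\begin{equation}\label{eq:key}
\begin{split}
S(\rho)\le{}&\alpha\Tr\Hn\rho+\lambda\Wn{\rho-\sigma}-\Tr\sigma\log Y\\
&+\log\Tr\Big[Y\big((1-\theta)I+\theta z(\alpha)G\big)^{\otimes n}\Big].
\end{split}
\end{equation}
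\end{lemma}

\begin{proof}
Let $i\notin T$. Applying the positive map $X\mapsto X_T$ to \eqref{eq:dom} gives
\begin{equation}\label{eq:mono}
Y_T\le Y_{T\cup\{i\}} .
\end{equation}
(If $\cK=\cH$, first compress site $i$ to $\cH_d$, so that both sides of
\eqref{eq:dom} are trace class, and let $d\to\infty$ afterwards.) Define
\[
\tau=\sum_T\theta^{|T|}(1-\theta)^{n-|T|}\,Y_T,\qquad
\tau_i=\sum_{T\not\ni i}\theta^{|T|}(1-\theta)^{n-1-|T|}\,Y_{T\cup\{i\}} .
\]
These operators are bounded. They have bounded inverses, since $Y_{\{1,\dots,n\}}$
is a positive multiple of the identity. The operator $\tau_i$ acts as the identity
on site $i$.

By \eqref{eq:mono}, each $Y_T$ dominates $Y_\emptyset=Y$, so $Y\le\tau$. Pairing the
terms $T$ and $T\cup\{i\}$ in $\tau$ and using \eqref{eq:mono} again, we find
$\theta\tau_i\le\tau\le\tau_i$. Operator monotonicity now gives
\[
0\le\log\tau-\log(\theta\tau_i)\le\lambda I .
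\]
By (W4) and $Y\le\tau$,
\begin{equation}\label{eq:lip}
-\Tr\rho\log\tau\le\lambda\Wn{\rho-\sigma}-\Tr\sigma\log\tau
\le\lambda\Wn{\rho-\sigma}-\Tr\sigma\log Y .
\end{equation}

For any state $\omega$, the relative entropy satisfies
$D(\rho\|\omega)\ge\Tr\rho\log\tau-\log\Tr\omega\tau$ \cite{Petz}; this is the
classical variational inequality combined with data processing for the
measurement of $\tau$. Taking $\omega$ proportional to $e^{-\alpha\Hn}$ on
$\cK^{\otimes n}$, we obtain
\begin{equation}\label{eq:var}
S(\rho)\le\alpha\Tr\Hn\rho-\Tr\rho\log\tau+\log\Tr e^{-\alpha\Hn}\tau .
\end{equation}
Since $e^{-\alpha H}\le I$ and the trace of $e^{-\alpha H}$ over $\cK$ is at most
$z(\alpha)$, we have $\Tr e^{-\alpha\Hn}Y_T\le z(\alpha)^{|T|}\Tr YG_T$. Summation over
$T$ shows that the last term of \eqref{eq:var} is at most the last term of
\eqref{eq:key}. Together with \eqref{eq:lip} this proves the lemma.
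\end{proof}

For $G=I$, condition \eqref{eq:dom} is the reduction criterion. For a sufficiently
large weight it holds automatically.

\begin{lemma}\label{lem:weight}
Let $\cK=\cH_d$ and $G=\sum_{k<d}g_k\proj k$, where $g_k>0$ and $\sum_k1/g_k\le1$.
Then $G\ge I$, and every $Y\ge0$ satisfies \eqref{eq:dom}.
\end{lemma}

\begin{proof}
Clearly $g_k\ge1$. By linearity we may take $Y=\proj\psi$. Expand $\psi$ and an
arbitrary vector $\phi$ at site $i$ as $\psi=\sum_k\ket k\otimes\psi_k$ and
$\phi=\sum_k\ket k\otimes\phi_k$. By the Cauchy--Schwarz inequality,
\[
|\langle\phi|\psi\rangle|^2\le\sum_kg_k|\langle\phi_k|\psi_k\rangle|^2
\le\sum_{k,l}g_k|\langle\phi_l|\psi_k\rangle|^2
=\langle\phi|Y_{\{i\}}|\phi\rangle.\qedhere
\]
\end{proof}

We will also use the truncation channel
\[
\Pi_d(X)=P_dXP_d+\Tr[(I-P_d)X]\,\proj0,
\]
where $P_d$ projects onto $\cH_d$. The channel $\Pi_d^{\otimes n}$ does not increase
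the energy, and $\Pi_d^{\otimes n}(\rho)\to\rho$ in trace norm as $d\to\infty$. Hence
\begin{equation}\label{eq:trunc}
S\big(\Pi_d^{\otimes n}(\rho)\big)\to S(\rho)\qquad\text{if }\Tr\Hn\rho<\infty .
\end{equation}

\subsection{Proof of Theorem~\ref{th:1}}

(A) We treat Remark~\ref{rem:schmidt} at the same time. Suppose that
$\sigma\le rI_i\otimes\Tr_i\sigma$ for all $i$, where $r\ge1$ is an integer. We may
assume $S(\sigma)<\infty$. Lemma~\ref{lem:key} with $\cK=\cH$, $G=rI$ and $Y=\sigma$
gives
\[
\frac{S(\rho)-S(\sigma)}n\le
\alpha E+\lambda\eps+\log\big(1+e^{-\lambda}(rz(\alpha)-1)\big).
\]
Here $rz(\alpha)$ is the partition function of $H\otimes I_r$. It remains to minimize
over $\alpha$ and $\lambda$ by Lemma~\ref{lem:dual}.

\smallskip
(B) Take $\rho=\rho_\eps^{\otimes n}$ and $\sigma=\proj0^{\otimes n}$, and use
\eqref{eq:ext}, (W1) and (W3).

\smallskip
(C) The point is that one site can purify all the others. Let
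$\omega=\Pi_d(\gamma(E))$ and $m\ge\max\{2,1/\eps\}$. Let $\sigma'$ be a pure state of
$m$ sites that uses only finitely many levels and satisfies
$\Tr_m\sigma'=\omega^{\otimes(m-1)}$. Put $\rho'=\omega^{\otimes(m-1)}\otimes\proj0$.
Then $\rho'$ has energy at most $mE$, and $\Wn{\rho'-\sigma'}\le1\le m\eps$ by (W1).
By \eqref{eq:trunc},
\[
\frac{S(\rho')-S(\sigma')}m=\frac{m-1}m\,S(\omega)\longrightarrow F(E)
\qquad\text{as }m,d\to\infty .
\]
This proves $\Omega(E,\infty,\eps)=F(E)$.

If $\eps<a(E)$, then $\kappa(E,\eps)<F(E)$, so we can fix $m$ and $d$ with
$S(\rho')>m\kappa(E,\eps)$. Consider
\[
\rho=\rho'\otimes\rho_\eps^{\otimes(n-m)},\qquad
\sigma=\sigma'\otimes\proj0^{\otimes(n-m)} .
\]
The energy of $\sigma$ is finite and independent of $n$. Thus \eqref{eq:constr} holds
for large $n$, while $S(\rho)-S(\sigma)>n\kappa(E,\eps)$. \qed

\subsection{Proof of Theorem~\ref{th:2}, parts (A) and (C)}

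(A) Fix $\alpha,\beta,\mu>0$, and put $N=N(\beta,\mu)$ and $\lambda=\log(z(\alpha)N)$.
We show that \eqref{eq:constr} implies
\begin{equation}\label{eq:affine}
\frac{S(\rho)-S(\sigma)}n\le\alpha E+\beta E'+\mu+\lambda\eps .
\end{equation}
By \eqref{eq:F} and \eqref{eq:B}, the infimum of the right-hand side is
$U(E,E',\eps)$.

If $\lambda<0$, then $\lambda\eps\ge\lambda$. As $N\ge e^{-\mu}$, the right-hand side of
\eqref{eq:affine} is then at least $\alpha E+\log z(\alpha)\ge F(E)$, and there is
nothing to prove. So let $\lambda\ge0$ and $\theta=e^{-\lambda}$.

Assume first that $\rho$ and $\sigma$ are supported on $\cH_d^{\otimes n}$. On $\cH_d$
choose the weight
\[
G=N\big(e^{\mu+\beta H}-I\big).
\]
Then $\Tr G^{-1}\le1$ by the definition of $N$, so Lemma~\ref{lem:weight} applies.
Moreover,
\begin{equation}\label{eq:onesite}
(1-\theta)I+\theta z(\alpha)G=e^{\mu+\beta H}-\theta I\le e^{\mu+\beta H}.
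\end{equation}
On $\cH_d^{\otimes n}$ the operator $\Hn$ has at most $v=(n+1)^d$ distinct eigenvalues.
Let $\bar\sigma$ be the pinching of $\sigma$ by its spectral projections. The state
$\bar\sigma$ commutes with $\Hn$, and $\sigma\le v\bar\sigma$ by the pinching
inequality \cite{Hay}. We apply Lemma~\ref{lem:key} to
\[
Y=\bar\sigma\,e^{-\beta\Hn}.
\]
By \eqref{eq:onesite}, the last term of \eqref{eq:key} is at most
$\log\Tr Ye^{n\mu+\beta\Hn}=n\mu$. Also,
\[
-\Tr\sigma\log Y=\beta\Tr\Hn\sigma-\Tr\sigma\log\bar\sigma
\le n\beta E'+S(\sigma)+\log v .
\]
This proves \eqref{eq:affine} up to an additional term $d\log(n+1)/n$. By (W3), the
states $\rho^{\otimes m}$ and $\sigma^{\otimes m}$ satisfy \eqref{eq:constr} on $mn$
sites, and they give the same left-hand side. Letting $m\to\infty$ removes the
additional term.

For general $\rho$ and $\sigma$, the states $\Pi_d^{\otimes n}(\rho)$ and
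$\Pi_d^{\otimes n}(\sigma)$ satisfy \eqref{eq:constr} by (W2). The right-hand side of
\eqref{eq:affine} does not depend on $d$, so \eqref{eq:trunc} completes the proof.

\smallskip
(C) Comparing the series term by term, we find
\begin{equation}\label{eq:Nbounds}
\max\Big\{\frac1{e^\mu-1},\ e^{-\mu}z(\beta)\Big\}\le N(\beta,\mu)
\le\frac{z(\beta)}{e^\mu-1}.
\end{equation}
Insert these bounds in \eqref{eq:B}, and use \eqref{eq:F} together with
$\inf_{\mu>0}\{\mu-\eps\log(e^\mu-1)\}=h(\eps)$. \qed

\subsection{Proof of Theorem~\ref{th:2}, part (B)}

We take for $\sigma$ a pure state and obtain $\rho$ by replacing randomly chosen
sites with a state of high energy. Entropy then comes from the random choice of the
sites, from the new state, and from the entanglement that is broken. The sites
are divided into classes with different replacement probabilities. The next lemma
reads these classes off the minimizer in \eqref{eq:B}.

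\begin{lemma}\label{lem:classes}
Let $\eps\in(0,1)$ and $B=B(E',\eps)$. There are positive probabilities $\pi_j$,
indexed by finitely many integers $j\ge0$ and summing to one, and probability
distributions $\nu_j$ on the even levels, with mean energies $y_j$, such that
\begin{equation}\label{eq:cl1}
\eps\sum_j\pi_je^j\le1,\qquad\eps\sum_j\pi_je^jy_j\le E',\qquad
\eps\sum_j\pi_jS(\nu_j)\le B,
\end{equation}
and
\begin{equation}\label{eq:cl2}
\eps\sum_j\pi_j\big(j+S(\nu_j)\big)\ge B-\eps\Big(4+\log\log\frac e\eps\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Nbounds}, the function minimized in \eqref{eq:B} is at least
\[
(1-\eps)\mu+\beta E'+\eps\log\max\{(1-e^{-\mu})^{-1},\,z(\beta)\}.
\]
Since $z(\beta)\to\infty$ as $\beta\to0$, this tends to infinity outside compact subsets
of $(0,\infty)^2$. The infimum is therefore attained at some $(\beta,\mu)$. Put
\[
u_k=\mu+\beta h_k,\qquad q_k=1-e^{-u_k},\qquad
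\nu(k)=\frac{1-q_k}{q_k\,N(\beta,\mu)} .
\]
Then $\nu$ is a probability distribution; let $K$ be a random level with this law.
By \eqref{eq:Gibbs} the series for $N$ can be differentiated termwise, and the
vanishing of the two partial derivatives reads
\begin{equation}\label{eq:stat}
\eps\,\Ex\frac1{q_K}=1,\qquad\eps\,\Ex\frac{h_K}{q_K}=E' .
\end{equation}
In particular $\mu+\beta E'=\eps\,\Ex[u_K/q_K]$. For every $k$ we have
$\log N=-\log\nu(k)+\log\frac{1-q_k}{q_k}$ and
$\frac{u_k}{q_k}+\log\frac{1-q_k}{q_k}=\frac{h(q_k)}{q_k}$. Hence
\begin{equation}\label{eq:primal}
B=\eps S(K)+\eps\,\Ex\frac{h(q_K)}{q_K}.
\end{equation}

Let $J=\lfloor\log(1/q_K)\rfloor$. It takes finitely many values, because
$q_k\ge q_0>0$. Let $\pi$ be its law, and let $\nu_j$ be the law of
$2\lfloor K/2\rfloor$ given $J=j$. We have $e^J\le1/q_K$, and rounding down increases
neither energy nor entropy. So \eqref{eq:stat} and \eqref{eq:primal} give
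\eqref{eq:cl1}.

To prove \eqref{eq:cl2}, note that $h(q_K)/q_K\le\log(e/q_K)\le J+2$ and
\[
S(K)\le S(J)+\sum_j\pi_jS(\nu_j)+\log2 .
\]
Comparison with the geometric distribution gives $S(J)\le1+\log(1+\Ex J)$, and
$\Ex J\le\log\Ex e^J\le\log(1/\eps)$. Inserting these estimates in \eqref{eq:primal}
yields \eqref{eq:cl2}.
\end{proof}

Purifying every site separately would cost too much energy. It is enough, however,
to have a register that records as much entropy as the replaced sites carry. This
is the random binning of Slepian and Wolf \cite{SW}, carried out coherently.

\begin{lemma}\label{lem:code}
For finitely many $j$, let $p_j>0$ and $t_j\in(0,1]$, and let $\nu_j$ be a distribution
on the even levels with finite mean energy $y_j$. Let $\zeta$ be a state supported on
the odd levels, with finite mean energy $y$. Put
\[
\eps=\sum_jp_jt_j,\qquad R=\sum_jp_jt_jS(\nu_j).
\]
For all large $m$ there are a pure state $\sigma_m$ and a state $\rho_m$ on at most
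$m(\sum_jp_j+2R)$ sites with the following properties:
\begin{itemize}
\item[(i)] $\Wn{\rho_m-\sigma_m}\le m\eps$;
\item[(ii)] the energy of $\sigma_m$ is at most $m\big(\sum_jp_jy_j+2h_1R\big)$;
\item[(iii)] the energy of $\rho_m$ is at most
$m\big(\sum_jp_j(1-t_j)y_j+\eps y+2h_1R\big)$;
\item[(iv)] $S(\rho_m)\ge m\big(\sum_jp_jh(t_j)+\eps S(\zeta)+R\big)-o(m)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\lfloor mp_j\rfloor$ data sites of class $j$, for each $j$, and a register of
$b=\lfloor2mR\rfloor$ further sites. For large $m$ we have $b\log2\ge mR$. Let $X$ be a
string of independent random levels on the data sites, with law $\nu_j$ in class $j$,
and let $Q$ be its law. For a function $f$ from strings to $\{0,1\}^b$, to be chosen
below, let $\sigma_m$ be the projection onto the unit vector
\[
\sum_x\sqrt{Q(x)}\;\ket x\otimes\ket{f(x)} .
\]
Let $\rho_m$ be obtained by applying the channel
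$\omega\mapsto(1-t_j)\omega+t_j\zeta\Tr\omega$ to every data site of class $j$. By (W1),
each application moves the state by at most $t_j$ in the $W_1$ norm. This gives (i).
Properties (ii) and (iii) follow by adding up the energies of the sites.

Let $T$ be the random set of replaced sites, taken independent of $X$. Then
$\rho_m=\Ex_T[\zeta^{\otimes T}\otimes\Tr_T\sigma_m]$. The terms of this mixture have
orthogonal supports, since $T$ is exactly the set of data sites in an odd level.
Therefore
\begin{equation}\label{eq:split}
S(\rho_m)=S(T)+S(\zeta)\,\Ex|T|+\Ex_T\,S(\Tr_T\sigma_m).
\end{equation}
The first two terms add up to $m\big(\sum_jp_jh(t_j)+\eps S(\zeta)\big)-O(1)$.

Fix $T$. Measuring the levels of the sites in $T$ prepares on the other sites an
ensemble with average $\Tr_T\sigma_m$. The Holevo bound, applied to the measurement of
the remaining levels, gives
\[
S(\Tr_T\sigma_m)\ge S(X_T)-S\big(X_T\,\big|\,X_{T^c},f(X)\big),
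\]
where $T^c$ is the set of the other data sites. The first term has mean $mR-O(1)$
over $T$. It remains to choose $f$ so that the second has mean $o(m)$.

Let $Q_T$ be the law of $X_T$. The second term equals
\[
\Ex_X\log\frac{Q_T\{x_T:\ f(x_T,X_{T^c})=f(X)\}}{Q_T(X_T)} .
\]
Choose the values of $f$ independently and uniformly at random, and put
$\xi=-\log Q_T(X_T)$. By Jensen's inequality, the mean of this term over $f$ and $T$ is
at most
\[
\Ex\log\big(1+2^{-b}e^\xi\big)\le\log2+\Ex\max\{\xi-b\log2,\,0\}.
\]
The variable $\xi$ is a sum over the data sites of independent integrable variables,
which are identically distributed within each class. Its mean is at most
$mR\le b\log2$. By the law of large numbers in $L^1$, the right-hand side is $o(m)$.
Some $f$ does at least as well as the average, and (iv) follows from
\eqref{eq:split}.
\end{proof}

We now prove \eqref{eq:lower}. Let $\eps\le1/e$. By \eqref{eq:Bbounds},
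\begin{equation}\label{eq:Ubig}
U/\eps\ge\log(1/\eps)\ge1 ,
\end{equation}
so $\delta:=\eps/U$ lies in $(0,1]$. Take $\pi_j$ and $\nu_j$ from
Lemma~\ref{lem:classes}, and set
\[
t_j=\min\{1,\,e^{-j}/\delta\},\qquad p_j=\eps\pi_j/t_j .
\]
The factor $\delta$ ensures that little of the energy of $\sigma_m$ remains in $\rho_m$.
Indeed, $\delta e^j\le1/t_j\le e^j$ and $1/t_j-1\le\delta e^j$. So \eqref{eq:cl1} gives
\[
\sum_jp_j\le1,\qquad\sum_jp_jy_j\le E',\qquad\sum_jp_j(1-t_j)y_j\le\delta E',
\qquad R\le U .
\]
Also $\sum_jp_jt_j=\eps$, and $h(t)\ge t\log(1/t)$ gives
\[
\sum_jp_jh(t_j)\ge\eps\sum_j\pi_j\,j-\eps\log(U/\eps).
\]

Let $\zeta$ be the diagonal state obtained from $\gamma(E/\eps)$ by moving level $0$ to
level $1$, and every other even level $k$ to $k-1$. This map is at most three-to-one.
Hence $S(\zeta)\ge F(E/\eps)-\log3$, and $\zeta$ has mean energy $y\le E/\eps+h_1$.

Lemma~\ref{lem:code} yields states $\sigma_m$ and $\rho_m$ on at most $m(1+2U)$ sites.
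Since $\eps\le U$, their energies are at most $m(E'+2h_1U)$ and $m(E+\delta E'+3h_1U)$,
respectively. By \eqref{eq:cl2},
\[
\liminf_{m\to\infty}\frac{S(\rho_m)}m
\ge U-\eps\Big(\log\frac U\eps+\log\log\frac e\eps+4+\log3\Big)\ge U-\eps L,
\]
where $L=2\log(U/\eps)+6$. In the last step we used $\log(e/\eps)\le2U/\eps$, which
follows from \eqref{eq:Ubig}, and $\log6<2$.

Put $\eta=CU+\delta E'/E$, and add sites in the state $\ket0$ to both states until there
are $n=\lceil m(1+\eta)\rceil$ sites. This is possible because $C\ge2$. By the choice of
$C$, the enlarged states satisfy \eqref{eq:constr}. Consequently
\[
\Omega(E,E',\eps)\ge\frac{U-\eps L}{1+\eta}\ge U-\eta U-\eps L
=U-CU^2-\eps\Big(L+\frac{E'}E\Big),
\]
which is \eqref{eq:lower}. As $\eps\to0$ we have $U\to0$ and, by \eqref{eq:Ubig},
$U/\eps\to\infty$. Together with part (A), this gives $\Omega/U\to1$. \qed

\subsection{Proofs of Corollaries~\ref{cor:crit} and~\ref{cor:power}}

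Clearly $F^+\le F$. Moving level $0$ of a Gibbs state to level $1$ shows that
$F^+(x+h_1)\ge F(x)-\log2$. Since $F$ is concave, it follows that $F^+(x)=F(x)+O(1)$ as
$x\to\infty$. Thus
\begin{equation}\label{eq:kasym}
\kappa(E,\eps)=\eps F(E/\eps)+\eps\log(1/\eps)+O(\eps)\qquad\text{as }\eps\to0 .
\end{equation}
We also have $\kappa\le\Omega\le U$, by Theorems~\ref{th:1}(B) and~\ref{th:2}(A).
Finally, the choice $\beta=\mu=\eps$ in \eqref{eq:B} gives
\begin{equation}\label{eq:Bsimple}
B(E',\eps)\le\eps\log N(\eps,\eps)+\eps(1+E').
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
Suppose that $\Tr(I+H)^{-s}<\infty$ for all $s>1$. For each such $s$ the function
$u^s/(e^u-1)$ is bounded on $(0,\infty)$, so $N(\eps,\eps)=O(\eps^{-s})$. By
\eqref{eq:Bsimple}, $B(E',\eps)\le(1+o(1))\,\eps\log(1/\eps)$. Now \eqref{eq:kasym} gives
$U/\kappa\to1$, and hence $\Omega/\kappa\to1$.

Conversely, suppose that $\Tr(I+H)^{-s}=\infty$ for some $s>1$, and fix $s'\in(1,s)$.
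Then $h_k\le k^{1/s'}$ for infinitely many $k$. For these $k$ put $x=k^{1/s'}$ and
$\eps=E'/x$. The uniform distribution on the levels $0,\dots,k$ shows that
$F(x)\ge s'\log x$. By \eqref{eq:Bbounds} and \eqref{eq:kasym},
\[
U-\kappa\ge\eps\big(F(x)-\log x-O(1)\big)\ge\eps\big((1-1/s')F(x)-O(1)\big).
\]
Concavity gives $F(E/\eps)\le\max\{1,E/E'\}F(x)$, so $\kappa=O(\eps F(x))$ along this
sequence. Hence $\limsup U/\kappa>1$. By Theorem~\ref{th:2}(B), the same is true of
$\Omega/\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Under \eqref{eq:power} we have $z(\beta)=O(\beta^{-\ell})$ as $\beta\to0$. Taking
$\beta=1/x$ in \eqref{eq:F} for the upper bound, and a uniform distribution on the
lowest levels for the lower bound, we get $F(x)=\ell\log x+O(1)$ as $x\to\infty$.
Splitting the series for $N$ at $k=\eps^{-\ell}$ gives
\[
N(\eps,\eps)=O\Big(\frac1\eps\sum_{k\le\eps^{-\ell}}(1+k)^{-1/\ell}+\eps^{-\ell}\Big).
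\]
This is $O(\eps^{-1})$ for $\ell<1$, $O(\eps^{-1}\log\frac1\eps)$ for $\ell=1$, and
$O(\eps^{-\ell})$ for $\ell>1$. The three upper bounds follow from \eqref{eq:Bsimple}
and $\Omega\le U$. For $\ell\le1$, the lower bound follows from $\Omega\ge\kappa$ and
\eqref{eq:kasym}.

For the remaining claims we use entangled pairs. Let $\eps\le\frac12$, let
$E_*=\min\{E,E'\}$, and write $\gamma=\gamma(E_*/2\eps)=\sum_k\gamma_k\proj k$. Let $\sigma$
consist of $\lfloor n\eps\rfloor$ pairs of sites in the pure state
$\sum_k\sqrt{\gamma_k}\,\ket k\otimes\ket k$, with all other sites in $\ket0$. Obtain
$\rho$ by replacing each pair with $\gamma\otimes\gamma$. By (W1) and (W3), these states
satisfy \eqref{eq:constr}. Letting $n\to\infty$ gives
\begin{equation}\label{eq:pairs}
\Omega(E,E',\eps)\ge2\eps F\Big(\frac{E_*}{2\eps}\Big).
\end{equation}
This is the lower bound for $\ell>1$.

Now fix $\eps$ and let $E=E'\to\infty$. By \eqref{eq:pairs} and the monotonicity of
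$\Omega$ in $\eps$, we have $\liminf\Omega/F(E)\ge\min\{2\eps,1\}$. The reverse inequality
follows from $\Omega\le\min\{2\eps F(E/\eps)+h(\eps),\,F(E)\}$. Finally, $a(E)\to1$ and
$F^+=F+O(1)$, so \eqref{eq:kappa} gives $\kappa(E,\eps)/F(E)\to\eps$.
\end{proof}

\end{document}
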